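# The Exact Price of Unknown Domain Label Noise for Worst-Group Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for improving worst-group accuracy usually either trust their domain annotations or discard them, and most are tuned on a clean holdout. We determine what can be guaranteed when the annotations carry symmetric noise of unknown level, no clean data exist, and the data distribution is arbitrary. A guarantee is a curve that bounds, at each noise level, the ratio of the learner's worst-group error to that of the best classifier in its class. We characterize all achievable continuous curves by one integral inequality.

In particular, let $1/K$ be the lowest possible precision of a minority annotation. The best ratio that holds at all noise levels is exactly $(1+\sqrt K)/2$. Every method that is optimal on clean annotations has worst-case ratio at least $K$, and every method that discards them has ratio above $(1+K)/2$. For binary classes and domains, the optimal ratio remains of order $\sqrt K$ when the class labels are also flipped at unknown rates.

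## 1 Introduction

A classifier with high worst-group accuracy (WGA) performs well under every subpopulation shift. Groups are typically pairs of a class and a domain. The standard ways to protect them, such as group distributionally robust optimization (Sagawa et al., 2020) and balanced last-layer retraining (Kirichenko et al., 2023), need domain annotations.

Stromberg et al. (2024a) asked what happens when these annotations are noisy. In a mixture model for the latent features, they proved that downsampling and upweighting lose their benefit as the noise grows. Their experiments led them to conclude that robustness requires ignoring the training annotations. They proposed RAD-UW, which does so and is tuned on a clean holdout. They left open how to do without the holdout, and how to handle noise in the class and domain labels together.

Behind their comparison lies a question about all methods. *If the reliability of the annotations is unknown, how much must a learner give up on clean annotations in order to be protected against noisy ones?* We answer this question exactly, without a model for the features.

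### 1.1 Our Contributions

Suppose that every domain makes up at least a fraction $\pi$ of every class and that the noise level is at most $p$. For two domains, put
$$K=1+\frac{p(1-\pi)}{(1-p)\pi}<\frac1\pi .$$
We compare a learner's worst-group error with the optimum in its hypothesis class, up to an additive term that vanishes with the sample size.

Our main result (Theorem 3.2) identifies every achievable continuous curve of this ratio against the noise level. One algorithm, *hedged correction of domains* (HCD), attains all of them without a holdout, for any number of classes and domains. Theorem 3.5 adds unknown class label noise. Table 1 lists the consequences.

| Setting | Best worst-case ratio | $\pi=0.06,\ p=0.2$ |
|---|---|---|
| Annotations discarded | at least $(1+1/\pi)/2$ | $\ge 8.83$ |
| Required to be optimal on clean annotations | exactly $K$ | $4.92$ |
| **Best use of the annotations** | **exactly $(1+\sqrt K)/2$** | $\mathbf{1.61}$ |
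| Binary class labels also noisy, at unknown rates | between $(1+\sqrt K)/2$ and $4\sqrt K$ | $1.61$ to $8.87$ |
| Domain noise level may differ between classes | at least $(1+K)/2$ | $\ge 2.95$ |

*Table 1: The price of unknown noise. The share $0.06$ is roughly that of males among blond faces in CelebA.*

### 1.2 Related Works

The closest work is Stromberg et al. (2024a). Its theorem, like the clean-label analysis of Welfert et al. (2024), concerns particular estimators in a location mixture.

Noisy group labels have also been studied under fairness constraints. Lamy et al. (2019) rescale the fairness tolerance by a noise-dependent factor. Wang et al. (2020) enforce constraints robustly, given information about the noise. Mozannar et al. (2020) treat a known privacy channel. For worst-group risk, Sohoni et al. (2022) train on predicted group labels. Their general bound has an additive term that does not vanish at a fixed annotation error rate. Hashimoto et al. (2018) and Liu et al. (2021) train without group labels.

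For class label noise, Stromberg et al. (2024b) and Jo et al. (2026) give empirically effective methods that use clean validation data. Cao et al. (2026) and Hanashiro et al. (2026) prove guarantees under label noise when group membership is known.

We borrow several ideas. Inverting a known noise channel follows Natarajan et al. (2013) and Patrini et al. (2017). Scott et al. (2013) describe the nested clean explanations of one noisy distribution. Trading performance on good advice against performance on bad advice is the theme of algorithms with predictions (Lykouris and Vassilvitskii, 2018), and Koolen (2013) computes a full frontier of simultaneous guarantees in online learning. The form of our inequality was suggested by the hyperbolic embeddings of trees of Burger et al. (2005).

**This paper** gives, to our knowledge, the first matching upper and lower bounds on the approximation ratio for worst-group error under domain noise of unknown level. The upper bounds need neither clean samples nor an identifiable noise level.

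## 2 Problem Setup

Let $(X,Y,D)\sim P$, where $X$ is a representation, $Y$ lies in a finite set $\mathcal Y$ of classes, and $D$ is one of $k\ge2$ domains. There are $g=k|\mathcal Y|$ groups $(y,d)$. The worst-group error of a classifier $h$, and the optimum over a class $\mathcal H$, are
$$\mathrm{WGE}_P(h)=\max_{y,d}P(h(X)\ne y\mid Y=y,D=d),\qquad \mathrm{OPT}_P=\inf_{h\in\mathcal H}\mathrm{WGE}_P(h).$$
Thus $\mathrm{WGE}=1-\mathrm{WGA}$. The *dimension* of $\mathcal H$ is the VC dimension of its error sets $\{(x,y):h(x)\neq y\}$. It is finite for the linear heads used in last-layer retraining. We make the usual measurability assumptions. The *minority share* of $P$ is
$$\pi(P)=\min_{y,d}P(D=d\mid Y=y).$$

### 2.1 Domain Noise

The learner sees $n$ independent copies of $(X,Y,\tilde D)$. Given $(X,Y,D)$, the annotation $\tilde D$ equals $D$ with probability $1-p$ and equals each other domain with probability
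$$s=\frac p{k-1}.$$
This is symmetric label noise (SLN) of level $p<1-1/k$. Decorations carry over from $p$ to $s$, so that $\bar s=\bar p/(k-1)$. We call $(P,p)$ an *instance*.

A true minority share $\pi$ is perceived as $q(\pi,p)=s+(1-ks)\pi$. Define
$$K(\pi,p)=\frac{q(\pi,p)}{(1-p)\pi}=1+\frac{s(1-\pi)}{(1-p)\pi}. \tag{1}$$
A fraction $1/K$ of the examples annotated as the minority group belong to it. The function $K$ increases in $p$, is nonincreasing in $\pi$, and lies in $[1,1/\pi)$.

### 2.2 Guarantees without a Holdout

The learner knows only that $(\pi(P),p)$ lies in
$$\Theta=[\pi_*,1/k]\times[0,p_*],\qquad 0<\pi_*<1/k,\quad 0<p_*<1-1/k.$$
Write $K_*=K(\pi_*,p_*)$. Learners may be randomized. A *proper* learner returns a member of $\mathcal H$. A general learner may return any classifier, including one that randomizes at test time.

**Definition 2.1.** A learner $\hat h_n$ *achieves* $R:\Theta\to[1,\infty)$ if, for every $\beta>0$,
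$$\limsup_{n\to\infty}\ \sup_{(P,p)}\Big\{\mathbb E\,\mathrm{WGE}_P(\hat h_n)-R(\pi(P),p)\,\mathrm{OPT}_P\Big\}\le0 .$$
The supremum is over instances with $(\pi(P),p)\in\Theta$ whose group priors are all at least $\beta$.

## 3 Theoretical Guarantees

Many instances produce the same data. Take an instance $(\bar P,\bar p)$ with minority share $\bar\pi$, and put $q=q(\bar\pi,\bar p)$. For $p\le\bar p$, obtain $P^p$ from $\bar P$ by passing $D$ through SLN with off-diagonal probability
$$\sigma=\frac{\bar s-s}{1-ks}, \tag{2}$$
and regarding the result as the true domain. Since $(1-k\sigma)(1-ks)=1-k\bar s$, all the instances $(P^p,p)$ give the same law of $(X,Y,\tilde D)$. We call this family a *chain*. Along it, define
$$\pi(p)=\frac{q-s}{1-ks},\qquad t(p)=\frac{(1-\bar p)(q-s)}{q\,(1-\bar p-s)},\qquad 0\le p\le\bar p. \tag{3}$$
Here $\pi(p)\in[\bar\pi,1/k]$ is the minority share of $P^p$. The coordinate $t(p)$ decreases strictly from $t(0)=1$ to $t(\bar p)=1/K(\bar\pi,\bar p)$.

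**Definition 3.1.** A function $R:\Theta\to[1,\infty)$ is *admissible* if for every $(\bar\pi,\bar p)\in\Theta$, with $K=K(\bar\pi,\bar p)$, there is a Lipschitz function $u:[1/K,1]\to[0,\infty)$ such that
$$R(\pi(p),p)\ge\frac{u(t(p))^2}{t(p)}\quad\text{for all }p\in[0,\bar p],\qquad\text{and}\qquad u(1)^2-1\ \ge\int_{1/K}^1u'(t)^2\,dt. \tag{4}$$

**Theorem 3.2.** For a continuous $R:\Theta\to[1,\infty)$, the following are equivalent.

- (a) $R$ is admissible.
- (b) For every finite $\mathcal Y$ and every $\mathcal H$ of finite dimension, a proper learner achieves $R$.
- (c) For two classes and every finite $\mathcal H$, a proper learner achieves $R$.
- (d) For linear heads with any numbers of classes and features, some learner, proper or not, achieves $R$.

*Proof Sketch.* Along a chain, the worst-group errors of a fixed classifier satisfy $tW_t\le\max(t,t')W_{t'}$. We compute an optimal head for each noise level and choose among these heads at random. The minimax theorem turns the existence of a good random choice into a condition on the kernel $\max(t,t')$, and that condition is equivalent to (4). Conversely, we turn any violation of the condition into indistinguishable instances that no learner can serve together. The full proof is in Appendix A.

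Inequality (4) can be read as a budget. Trusting the annotations corresponds to $u\equiv1$, with ratio $1/t$. To do better under noise, $u$ must fall as $t$ falls. The integral of its squared slope is paid for by $u(1)^2-1$, the excess ratio on clean annotations. This quantifies, in the worst case, the opportunity cost that Stromberg et al. (2024a) measure in experiments. Affine functions $u$ give the following closed forms.

**Corollary 3.3.**

- (a) The smallest achievable constant ratio is $(1+\sqrt{K_*})/2$.
- (b) Let $1\le R_0\le(1+\sqrt{K_*})/2$. Among learners with ratio $R_0$ at $p=0$, the smallest ratio that can hold throughout $\Theta$ is
$$R_1=\Big(\sqrt{K_*R_0}-\sqrt{(K_*-1)(R_0-1)}\Big)^2 .$$

Proper learners attain these values for every $\mathcal H$ of finite dimension. No learner does better, even for binary linear heads on $\mathbb R^4$.

Setting $R_0=1$ gives $R_1=K_*$. So degradation under domain noise affects every method that is optimal on clean annotations. With one extra feature, the lower bounds hold even when $Y$ and $D$ are deterministic functions of $X$ (Remark A.5).

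The square root is lost if the annotations are discarded, or if the classes need not share a noise level.

**Proposition 3.4.** Consider binary linear heads on $\mathbb R^4$.

- (a) A learner that ignores the annotations has $R(\pi_*,p)\ge(1+1/\pi_*)/2$ for every $p$.
- (b) If each class may have its own domain noise level in $[0,p_*]$, no learner achieves a constant ratio below $(1+K_*)/2$.

The square root does survive class label noise. Let classes and domains be binary. Suppose that the learner sees $(X,\tilde Y,\tilde D)$, where class $y$ is flipped with unknown probability $\eta_y\le\eta_*<1/2$ and $\eta_*$ is known. Given $(X,Y,D)$, the class and domain flips are independent. Errors are still measured on the true classes and groups, and the supremum in Definition 2.1 now also covers $\eta_0$ and $\eta_1$.

**Theorem 3.5.** In this setting, for every $\mathcal H$ of finite dimension, a proper learner achieves the ratio $4\sqrt{K_*}$. For linear heads on $\mathbb R^4$, no learner achieves a constant ratio below $(1+\sqrt{K_*})/2$.

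*Proof Sketch.* Take two explanations of the data, each of which admits an accurate classifier. Once their domain noise levels are matched, their class labels are both mild corruptions of one common label. This lets us compare the two classifiers at the cost of a second-order term. The full proof is in Appendix C.

## 4 Hedged Correction of Domains

For an array $a=(a_{yd})$, the correction for noise level $p$ is
$$(C_pa)_{yd}=\frac{a_{yd}-s\sum_{d'}a_{yd'}}{1-ks}.$$
It inverts SLN and preserves the sum over $d$. Given an array $m$ of group masses and an array $e$ of error masses with $C_pm>0$, put
$$W_p(m,e)=\max_{y,d}\frac{(C_pe)_{yd}}{(C_pm)_{yd}} .$$

We use the standard VC bound (Boucheron et al., 2005, Section 3). There is an absolute constant $c_0$ with the following property. For a family of sets of VC dimension at most $V$, where $V\ge1$, with probability at least $1-\delta$ all empirical frequencies lie within $c_0\sqrt{(V+\log(1/\delta))/n}$ of their means. Let $V$ bound the dimension of $\mathcal H$, and set
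$$\rho=1-ks_*,\qquad \gamma=c_0\sqrt{\frac{V+\log(4g/\delta)}n},\qquad \tau=\frac{2\gamma}{\rho(1-k\pi_*)} .$$

**Algorithm 1 (HCD).** *Input:* the data, an admissible $R$, a confidence level $\delta$, and a mesh $\xi\in(0,1]$.

1. Let $\hat m_{yd}$ be $\tau$ plus the fraction of examples annotated $(y,d)$. Let $\hat e_{yd}(h)$ be $\tau$ plus the fraction that are annotated $(y,d)$ and misclassified by $h$. Write $\hat W_p(h)=W_p(\hat m,\hat e(h))$, and let $\hat\pi(p)$ be the minority share of $C_p\hat m$.
2. Form the grid $p_j=j\xi\pi_*\rho\le p_*$ for $j=0,1,\dots$, and keep the indices with $\hat\pi(p_j)\ge\pi_*$. For each, find $h_j\in\mathcal H$ minimizing $\hat W_{p_j}$, and let $v_j$ be the minimum. If no index is kept, return any head.
3. Let $J$ be the largest kept index such that $C_{p_J}\hat e(h_j)\ge0$ for all $j\le J$.
4. Find a probability vector $(w_0,\dots,w_J)$ with
$$\sum_jw_j\hat W_{p_i}(h_j)\le R(\hat\pi(p_i),p_i)\,v_i\qquad\text{for all }i\le J. \tag{5}$$
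5. Return $h_j$ with probability $w_j$.

The output is a single ordinary head. The noise level is never estimated.

**Theorem 4.1.** Let $R$ be admissible, with modulus of continuity $\omega$ in the maximum norm. Then (5) is always feasible. Take an instance with $(\pi(P),p)\in\Theta$ and group priors at least $\beta$, and put $\varepsilon=2\tau/\beta$. With probability at least $1-\delta$ over the sample,
$$\sum_jw_j\mathrm{WGE}_P(h_j)\le(1+\xi)\big(R(\pi(P),p)+\omega(\varepsilon+\xi)\big)(\mathrm{OPT}_P+\varepsilon)+\varepsilon .$$

The constant $(1+\pi_*^{-1/2})/2$ is admissible for every $p_*$, because $K_*<1/\pi_*$. We may therefore let $p_*$ grow with $n$, say with $\rho=n^{-1/4}$, $\delta=1/n$ and $\xi=n^{-1/2}$. HCD then attains this ratio at every fixed $p<1-1/k$, with no bound on the noise supplied.

For class label noise, write $\theta=(\eta_0,\eta_1,p)\in[0,\eta_*]^2\times[0,p_*]$.

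**Algorithm 2 (joint class and domain noise).**

1. For $h,h'\in\mathcal H$, form the empirical law of $(h(X),h'(X),\tilde Y,\tilde D)$. Add $n^{-1/4}$ to each of its 16 cells and normalize. Invert the noise $\theta$ on the last two coordinates, and call the result $Q_\theta^{h,h'}$.
2. Call $\theta$ *plausible* if these tables are strictly positive for all $h,h'$ and their common minority share $\hat\pi_\theta$ is at least $\pi_*$. Let $\hat W_\theta(h)$ be the worst-group error of $h$ under $Q_\theta^{h,h'}$, which does not depend on $h'$.
3. Among plausible $\theta$ and heads $h$ with $\hat W_\theta(h)\le1/4$, minimize $\sqrt{\hat\pi_\theta}\,\hat W_\theta(h)$ to within $1/n$. Return that head, or any head if there is no candidate.

## 5 Discussion

In the distribution-free sense, ignoring symmetrically noisy annotations is never optimal. Given enough data, annotations that are only slightly better than chance reduce the ratio from order $1/\pi$ to order $1/\sqrt\pi$, even though their quality cannot be inferred. This is compatible with the success of RAD-UW, which benefits from structure in the embeddings and from a clean holdout.

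The frontier is steepest at its clean end, so a little caution buys much protection. For the values in Table 1, accepting a ratio of $1.1$ on clean annotations lowers the worst ratio under noise from $4.92$ to $2.89$.

The two kinds of label noise also behave differently. Class label noise can make error-set methods collapse (Stromberg et al., 2024b), yet in the binary setting it changes the optimal ratio by at most a constant factor. The cost of unknown domain noise grows without bound as the minority becomes rare.

## 6 Broader Impacts and Limitations

Our results give worst-group guarantees when domain labels are unreliable and cannot be audited. The bounds are multiplicative, so they are informative when the optimal error is small. The noise is assumed not to depend on $X$, and Proposition 3.4(b) shows that even dependence on the class changes the answer.

The results are statistical, and we report no experiments. The algorithms optimize zero-one objectives over $\mathcal H$, so we claim no polynomial running time. We have not optimized the additive term of Theorem 4.1 or the constant in Theorem 3.5. For improper learners, our lower bound uses $2(N-1)$ classes to constrain $N$ noise levels at once. With a fixed number of classes, such learners might achieve further curves, although they cannot improve on Corollary 3.3.

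## A Proof of Theorems 3.2 and 4.1

The argument has five steps.

1. Lemma A.1 compares worst-group errors along a chain.
2. Lemma A.2 gives a dual form of admissibility.
3. Lemma A.3 obtains mixing weights from the dual form.
4. We control the sampling error, which proves Theorem 4.1.
5. Lemma A.4 shows that the dual form is necessary.

**Lemma A.1.** Suppose that $C_{\bar p}m>0$ and $C_{\bar p}e\ge0$. Define $t(\cdot)$ by (3), with $q$ the minority share of $m$, and write $W_p=W_p(m,e)$. For $p\le p'\le\bar p$,
$$0\le W_p\le W_{p'}\le\frac{t(p)}{t(p')}W_p .$$
Hence $t(p)W_p\le\max\{t(p),t(p')\}\,W_{p'}$ for $p,p'\le\bar p$ in either order.

*Proof.* Fix a class and drop its index. Scale both arrays so that $\sum_dm_d=1$. Then $m_d\ge q>\bar s$. Let $r=\sum_de_d\ge0$. If $r=0$, then $e=0$ in this class and the claim is trivial. Otherwise put $z_d=e_d/r$. The hypothesis gives $z_d\ge\bar s$ for every $d$, and therefore $z_d\le1-\bar p$.

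The corrected error of group $d$ is $r(z_d-s)/(m_d-s)$. Since $\sum z_d=\sum m_d$, some $d$ has $z_d\ge m_d$, and only such $d$ can attain the maximum. For these $d$ the error is nondecreasing in $s$. The ratio of its values at $s'$ and $s$ is
$$\frac{z_d-s'}{z_d-s}\cdot\frac{m_d-s}{m_d-s'}\le\frac{1-\bar p-s'}{1-\bar p-s}\cdot\frac{q-s}{q-s'}=\frac{t(p)}{t(p')}.$$
Now maximize over these $d$ and over classes. ∎

For a probability measure $\lambda$ on an interval $[t_{\min},1]$ with $t_{\min}>0$, put
$$M_\lambda(t)=\int\max(t,t')\,d\lambda(t'),\qquad I_\lambda=\int M_\lambda\,d\lambda .$$

**Lemma A.2.** Let $T$ be $[t_{\min},1]$ or a nonempty finite subset of it, and let $\psi:T\to(0,\infty)$ be continuous. The following are equivalent.

- (i) Some Lipschitz $u:[t_{\min},1]\to[0,\infty)$ satisfies $u\le\psi$ on $T$ and $u(1)^2-1\ge\int_{t_{\min}}^1(u')^2$.
- (ii) $\int\psi^2/M_\lambda\,d\lambda\ge1$ for every finitely supported probability measure $\lambda$ on $T$.

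*Proof.* Let $F$ be the distribution function of $\lambda$, and let $\|\cdot\|$ be the norm of $L^2[t_{\min},1]$. From $\max(t,t')=1-\int_{t_{\min}}^1\mathbb 1\{t\le z\}\mathbb 1\{t'\le z\}\,dz$ we get
$$M_\lambda(t)=1-\int_t^1F(z)\,dz,\qquad I_\lambda=1-\|F\|^2 .$$
So $u_\lambda=M_\lambda/\sqrt{I_\lambda}$ is positive and Lipschitz, and
$$u_\lambda(1)^2-1=\|u_\lambda'\|^2. \tag{6}$$

Assume (i). Then
$$\int\psi\,d\lambda\ge\int u\,d\lambda=u(1)-\int_{t_{\min}}^1u'F\,dz\ge\sqrt{1+\|u'\|^2}-\|u'\|\,\|F\|\ge\sqrt{1-\|F\|^2}.$$
The last step is Cauchy–Schwarz for the vectors $(\|u'\|,1)$ and $(\|F\|,\sqrt{1-\|F\|^2})$. Using Cauchy–Schwarz once more,
$$I_\lambda\le\Big(\int\psi\,d\lambda\Big)^2\le I_\lambda\int\frac{\psi^2}{M_\lambda}\,d\lambda ,$$
which gives (ii).

Assume (ii), first for finite $T$. Let $\lambda$ maximize $G=I_\lambda/L^2$ over probability measures on $T$, where $L=\int\psi\,d\lambda$. The quotient is invariant under scaling $\lambda$, so $\lambda$ also maximizes it over nonzero nonnegative measures. The first-order conditions are
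$$M_\lambda(t)/I_\lambda\le\psi(t)/L\quad\text{for all }t\in T,$$
with equality on the support of $\lambda$. The equality gives $\int\psi^2/M_\lambda\,d\lambda=1/G$, so $G\le1$. The inequality then gives $u_\lambda\le\sqrt G\,\psi\le\psi$ on $T$. With (6), this proves (i).

For the interval, apply the finite case to increasing finite sets with dense union. Take a weak limit $\lambda$ of a subsequence of the resulting measures. The corresponding functions converge pointwise to $u_\lambda$. Hence $u_\lambda\le\psi$ on a dense set, and by continuity everywhere. ∎

**Lemma A.3.** Suppose that (ii) holds. For any distinct $t_0,\dots,t_J\in T$ and any $v_0,\dots,v_J\ge0$, there is a probability vector $w$ with
$$\sum_jw_jv_j\max(t_i,t_j)\le\psi(t_i)^2v_i\qquad\text{for all }i .$$

*Proof.* Otherwise the minimax theorem gives a probability vector $\lambda$ on these points such that
$$v_jM_\lambda(t_j)>S:=\sum_i\lambda_i\psi(t_i)^2v_i\qquad\text{for all }j.$$
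Substituting these lower bounds on $v_j$ into the definition of $S$ gives $S>S\sum_j\lambda_j\psi(t_j)^2/M_\lambda(t_j)\ge S$, a contradiction. ∎

**Proof of Theorem 4.1.** *Feasibility.* The pair $(\hat\pi(p_J),p_J)$ lies in $\Theta$, and its chain has $\pi(p)=\hat\pi(p)$. Put $t_i=t(p_i)$. By step 3, Lemma A.1 applies to each $h_j$ with $j\le J$ and gives
$$t_i\hat W_{p_i}(h_j)\le\max(t_i,t_j)\,v_j .$$
Admissibility is condition (i) of Lemma A.2 for
$$\psi(t(p))^2=t(p)\,R(\pi(p),p). \tag{7}$$
Lemma A.3 therefore supplies a solution of (5).

*Sampling error.* For each $(y,d)$, consider the sets $\{Y=y,\tilde D=d\}$ and $\{Y=y,\tilde D\ne d\}$, and the two families formed by intersecting them with the error sets of $\mathcal H$. These make $4g$ families of dimension at most $V$. With probability at least $1-\delta$, all their frequencies are accurate to within $\gamma$. We work on this event.

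At the true level $p$, the operator $C_p$ gives an example the weight
$$\frac{(1-s)\mathbb 1\{\tilde D=d\}-s\mathbb 1\{\tilde D\ne d\}}{1-ks},$$
whose conditional mean given $(X,Y,D)$ is $\mathbb 1\{D=d\}$. It also leaves the constant array $\tau$ unchanged. So each entry of $C_p\hat m$ or $C_p\hat e(h)$ exceeds the corresponding clean probability by an amount in
$$[\tau-\gamma/\rho,\ \tau+\gamma/\rho]\subset[0,2\tau].$$
Group priors are at least $\beta$ and class priors are at least $k\beta$. Hence, for all $h\in\mathcal H$,
$$C_p\hat e(h)\ge0,\qquad|\hat W_p(h)-\mathrm{WGE}_P(h)|\le\varepsilon,\qquad|\hat\pi(p)-\pi(P)|\le\varepsilon .$$
Moreover $\hat\pi(p)\ge\pi_*$, because the choice of $\tau$ gives $\tau-\gamma/\rho\ge k\pi_*(\tau+\gamma/\rho)$.

*Discretization.* Let $p_i$ be the largest grid point not exceeding $p$. Then $s-s_i\le p-p_i\le\xi\pi_*\rho$, and
$$\hat\pi(p_i)-\hat\pi(p)=\frac{(s-s_i)(1-k\hat\pi(p))}{1-ks_i}\in[0,\xi].$$
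So index $i$ is kept. Also $C_{p_i}\hat e(h)\ge0$ for all $h$, since $s_i\le s$. Thus $i\le J$.

Now apply Lemma A.1 with $\bar p=p$. For this chain, $t(p_i)/t(p)\le1+(s-s_i)/((1-ks)\hat\pi(p))\le1+\xi$. Therefore
$$\hat W_{p_i}(h)\le\hat W_p(h)\le(1+\xi)\hat W_{p_i}(h)\qquad\text{for all }h\in\mathcal H.$$
The first inequality gives $v_i\le\mathrm{OPT}_P+\varepsilon$. The second, with (5), gives
$$\sum_jw_j\mathrm{WGE}_P(h_j)\le(1+\xi)R(\hat\pi(p_i),p_i)\,v_i+\varepsilon .$$
Finally, $R(\hat\pi(p_i),p_i)\le R(\pi(P),p)+\omega(\varepsilon+\xi)$. ∎

**Building blocks for the lower bounds.** Fix $(\bar\pi,\bar p)\in\Theta$ and put $q=q(\bar\pi,\bar p)$. We build $\bar P$ on a finite set of points, with equal class priors. Each class has a minority domain of share $\bar\pi$, and its other domains split the rest equally. The conditional law of $(X,D)$ given a class is assembled from two kinds of pieces.

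- A *rare piece of size $a$* puts mass $aq/(1-\bar p)$ at a point, all in the minority domain.
- A *neutral piece of size $b$* puts mass $b$ at a point, divided among the domains in proportion to their shares.

The remaining mass of each domain goes to a point private to that class. This is possible when the pieces are small enough.

Consider $P^p$ on the chain of $\bar P$. A misclassified neutral piece adds $b$ to the error of every group in its class. By (2), a domain is retained with probability $1-(k-1)\sigma=(1-\bar p-s)/(1-ks)$. So a misclassified rare piece adds
$$\frac{aq}{1-\bar p}\cdot\frac{1-\bar p-s}{1-ks}\cdot\frac1{\pi(p)}=\frac a{t(p)} \tag{8}$$
to the error of the minority group. It adds no more to the other groups, which receive less of it and have no smaller shares.

**Lemma A.4.** Let $0\le p_1<\dots<p_N\le\bar p$ with $N\ge2$, and put $t_i=t(p_i)$. Let $\lambda$ be a probability measure with masses $\lambda_i>0$ at the points $t_i$. Suppose that $R$ is achieved either

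1. by a proper learner for every finite binary $\mathcal H$, or
2. by some learner for linear heads with $2(N-1)$ classes on $\mathbb R^{2(N-1)^3+2(N-1)}$.

Then
$$\sum_i\lambda_i\frac{t_i\,R(\pi(p_i),p_i)}{M_\lambda(t_i)}\ge1 . \tag{9}$$

*Proof.* Put $v_j=\zeta/M_\lambda(t_j)$ for a small $\zeta>0$. Write $\mathrm{WGE}_i$ and $\mathrm{OPT}_i$ for the quantities under $P^{p_i}$. We construct $\bar P$ so that, for every possible output $h$,
$$\mathrm{OPT}_i\le v_i\ \text{ for all }i,\qquad\text{and}\qquad\sum_i\lambda_it_i\mathrm{WGE}_i(h)\ge\zeta . \tag{10}$$
The learner's output has the same law in all $N$ instances. Taking expectations and letting $n\to\infty$ then gives $\zeta\le\sum_i\lambda_it_iR(\pi(p_i),p_i)v_i$, which is (9).

*Case 1.* For each $j$, create two new points. One carries a rare piece of class $0$ of size $t_jv_j$, and the other a neutral piece of class $1$ of size $v_j$. Let $h_j$ err at exactly these two points, and let $\mathcal H=\{h_1,\dots,h_N\}$. By (8), $t_i\mathrm{WGE}_i(h_j)=v_j\max(t_i,t_j)$. This gives (10).

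*Case 2.* The classes are $(c,\pm)$ for $c=1,\dots,N-1$. Assign level $i$ to the pair $c(i)=\min(i,N-1)$, and put
$$A_c=\sum_{i:c(i)=c}\lambda_i,\qquad B_c=\sum_{i:c(i)=c}\lambda_it_i .$$
In class $(c,\pm)$, give a rare piece of size $a$ the *price* $A_ca$, and a neutral piece of size $b$ the price $B_cb$. Bound $\mathrm{WGE}_i$ below by the average error of the minority groups of $(c(i),+)$ and $(c(i),-)$. By (8), every classifier $h$ satisfies
$$\sum_i\lambda_it_i\mathrm{WGE}_i(h)\ge\tfrac12\times(\text{expected total price of the pieces that }h\text{ misclassifies}). \tag{11}$$

Define $a_c(j)=t_jv_j\mathbb 1\{j\le c\}$ and $b_c(j)=v_j\mathbb 1\{j>c\}$. Since $t_1>\dots>t_N$, for every $j$ we have
$$\sum_c\big(A_ca_c(j)+B_cb_c(j)\big)=v_j\sum_i\lambda_i\max(t_i,t_j)=\zeta . \tag{12}$$
The function $M_\lambda(t)$ is nondecreasing and $M_\lambda(t)/t$ is nonincreasing. So $v_j$ is nondecreasing in $j$ and $t_jv_j$ is nonincreasing in $j$. For $j<N$, the increments
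$$\Delta a_c(j)=a_c(j)-a_c(j+1),\qquad\Delta b_c(j)=b_c(j+1)-b_c(j)$$
are therefore nonnegative. By (12) and $\Delta a_j(j)>0$,
$$S_j:=\sum_cA_c\Delta a_c(j)=\sum_cB_c\Delta b_c(j)>0 .$$

For each $j<N$, each pair $c,c'$ and each sign $\varsigma$, create one point of *stage* $j$. It carries

- a rare piece of class $(c,\varsigma)$ of size $\Delta a_c(j)\,B_{c'}\Delta b_{c'}(j)/S_j$, and
- a neutral piece of class $(c',-\varsigma)$ of size $\Delta b_{c'}(j)\,A_c\Delta a_c(j)/S_j$.

These two pieces have the same price and different classes, so every prediction at the point pays that price. Since $a_c(N)=b_c(1)=0$, the sum of these prices over all points is
$$2\sum_jS_j=2\sum_cA_ca_c(1)=2\zeta .$$
With (11), this proves the second part of (10).

For the first part, let $h_i$ predict the class of the rare piece at stages $j<i$, and the class of the neutral piece at stages $j\ge i$. Let it be correct at the private points. In class $(c,\pm)$ it misclassifies rare pieces of total size $a_c(i)$ and neutral pieces of total size $b_c(i)$. Its group errors under $P^{p_i}$ are thus at most $a_c(i)/t_i+b_c(i)=v_i$. Finally, place the $2(N-1)^3+2(N-1)$ points at the standard basis vectors, so that each $h_i$ is a linear head. ∎

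**Proof of Theorem 3.2.** Theorem 4.1 with $\delta=1/n$ and $\xi=n^{-1/2}$ shows that (a) implies (b). Clearly (b) implies (c) and (d).

Under (c) or (d), Lemma A.4 gives condition (ii) of Lemma A.2 on every chain, with $\psi$ as in (7). For a point mass $\lambda$, that condition is just $R\ge1$. The function $\psi$ is continuous, so Lemma A.2 gives (a). ∎

**Remark A.5.** With one more feature, Case 2 holds even if the guarantee is required only when $(Y,D)$ is a function of the input. In that situation $p$ is identifiable.

To see this, append an independent uniform coordinate $U\in[0,1)$ to $X$. For each $x$, choose a map $\phi_x$ that sends the uniform law on $[0,1)$ to the law of $(Y,D)$ given $X=x$ under $P^{p_i}$. Draw independent uniform offsets $O_0,\dots,O_{L-1}$ and set
$$(Y,D)=\phi_X\big(LU+O_{\lfloor LU\rfloor}\bmod1\big).$$
For all offsets, the law of $(X,Y,D)$ is unchanged, so still $\mathrm{OPT}_i\le v_i$.

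Now average over the offsets. The joint law of the sample and one test point is within total variation $(n+1)^2/L$ of the law in which $U$ is independent of everything else. The bound (11) is linear in the group errors, and Definition 2.1 is uniform over the offsets. Letting $L\to\infty$ before $n\to\infty$ gives (9) again.

## B Proof of Corollary 3.3 and Proposition 3.4

**Proof of Corollary 3.3.** Write $K_*=\cosh^2\Gamma$ and $R_0=\cosh^2\varphi$, with $\Gamma>0$ and $\varphi\ge0$. Since $\cosh^2(\Gamma/2)=(1+\sqrt{K_*})/2$, the range in (b) is $0\le\varphi\le\Gamma/2$. The claimed value is $R_1=\cosh^2(\Gamma-\varphi)\ge R_0$.

*Upper bound.* Let $u$ be affine on $[1/K_*,1]$, with
$$u(1)=\cosh\varphi,\qquad u(1/K_*)=\cosh\varphi-\tanh\Gamma\sinh\varphi=\frac{\cosh(\Gamma-\varphi)}{\cosh\Gamma}.$$
The interval has length $\tanh^2\Gamma$, so $\int(u')^2=\sinh^2\varphi=u(1)^2-1$. The integral over any subinterval is no larger. The function $u(t)^2/t$ is convex, with endpoint values $R_1$ and $R_0$. Hence
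$$R(\pi,p)=\max_{1/K(\pi,p)\le t\le1}u(t)^2/t$$
is continuous, equals $R_0$ at $p=0$, and never exceeds $R_1$. On any chain, $1-\bar p\le1-p$ gives
$$t(p)\ge\frac{(1-p)(q-s)}{q(1-p-s)}=\frac1{K(\pi(p),p)} .$$
So $R$ is admissible, and Theorem 3.2 applies.

*Lower bound.* Suppose that a learner has ratio $R_0$ at $p=0$ and ratio $R'$ throughout $\Theta$. Use Case 2 of Lemma A.4 with $N=2$, the chain of $(\pi_*,p_*)$, and levels $0$ and $p_*$. This needs two classes and four features, and it does not need continuity of $R$.

Lemma A.2 with $T=\{1/K_*,1\}$ then gives a function $u$ with $u(1)=\cosh\varphi'$ for some $\varphi'\in[0,\varphi]$, with $\|u'\|\le\sinh\varphi'$, and with $u(1/K_*)\le\sqrt{R'/K_*}$. By Cauchy–Schwarz,
$$\sqrt{R'/K_*}\ge\cosh\varphi'-\tanh\Gamma\sinh\varphi'=\frac{\cosh(\Gamma-\varphi')}{\cosh\Gamma}.$$
Hence $R'\ge\cosh^2(\Gamma-\varphi)$, which proves (b).

For (a), the choice $\varphi=\Gamma/2$ gives $R_0=R_1$. Any smaller $\varphi$ forces $R'>R_0$, so no smaller constant is achievable. ∎

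**Proof of Proposition 3.4.** Let $\kappa=1/\pi_*$ in (a) and $\kappa=K_*$ in (b). Besides the two private points, use two shared points, over which each class spreads mass in the proportions $1:\kappa$. Take $\bar\pi=\pi_*$ and a small $\zeta>0$. We define one instance for each $y\in\{0,1\}$.

For (a), each class puts conditional mass $\zeta$ on the shared points. In instance $y$, this mass lies in the minority domain for class $y$ and is neutral for the other class. The law of $(X,Y)$ is the same in both instances.

For (b), each class has rare pieces of total size $\zeta$ on the shared points, built with $\bar p=p_*$. In instance $y$, class $y$ stays at level $p_*$, and the other class is moved to level $0$ by (2). The law of $(X,Y,\tilde D)$ is the same in both instances.

In either construction, consider instance $y$. Misclassifying a proportion $z$ of the shared mass gives worst-group error $\zeta\kappa z$ within class $y$, and $\zeta z$ within the other class. Predicting $y$ at the heavy point and $1-y$ at the light point therefore shows that $\mathrm{OPT}\le\zeta\kappa/(\kappa+1)$.

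For any classifier, the misclassified proportions of the two classes sum to one. Its worst-group errors in the two instances thus sum to at least $\zeta\kappa$. The learner cannot tell the instances apart, so its ratio is at least $(\kappa+1)/2$. ∎

## C Proof of Theorem 3.5

The lower bound is Corollary 3.3 with $\eta_0=\eta_1=0$. The upper bound rests on the following comparison.

**Lemma C.1.** Let $Q_1,Q_2$ be strictly positive laws of $(Z_1,Z_2,Y,D)$ on $\{0,1\}^4$, with minority shares $\pi_1,\pi_2\ge\pi_*$. Suppose that they yield the same law after the respective noises $\theta_i=(\eta_0^{(i)},\eta_1^{(i)},p_i)\in[0,\eta_*]^2\times[0,p_*]$. Suppose also that
$$\mathrm{WGE}_{Q_i}(Z_i)\le\nu_i\le\tfrac14\quad(i=1,2),\qquad\nu_2\sqrt{\pi_2}\le\nu_1\sqrt{\pi_1},$$
where $Z_i$ is read as a prediction of $Y$. Then $\mathrm{WGE}_{Q_1}(Z_2)\le4\sqrt{K_*}\,\nu_1$.

*Proof.* Write $Z=(Z_1,Z_2)$. We may assume that $\nu_1\le1/(4\sqrt{K_*})$, since otherwise the claimed bound exceeds one.

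*Step 1: match the domain noise.* Let $p=\min(p_1,p_2)$. Obtain $Q_i'$ from $Q_i$ by flipping $D$ with probability $\sigma_i=(p_i-p)/(1-2p)\le p_i$. Put $\kappa_i=K(\pi_i,\sigma_i)\le K_*$. By (1), the minority share of $Q_i'$ is
$$\pi_i'=(1-\sigma_i)\kappa_i\pi_i . \tag{13}$$
Each group of $Q_i'$ is a mixture of groups of $Q_i$ from the same class, so $\mathrm{WGE}_{Q_i'}(Z_i)\le\nu_i$. In the mixture for $(y,d)$, the original group $(y,d)$ has weight at least $1/\kappa_i$. Hence, for any event $E$ determined by $Z$,
$$Q_1(E\mid y,d)\le\kappa_1Q_1'(E\mid y,d). \tag{14}$$
The domain channel of level $p$ is invertible. So $Q_1'$ and $Q_2'$ yield the same law of $(Z,\tilde Y,D)$ after their class noises.

*Step 2: find a common class label.* Let $f=\Pr(\tilde Y=1\mid Z,D)$ under that common law, and let $f_i=Q_i'(Y=1\mid Z,D)$. Then
$$f=\eta_0^{(i)}+\big(1-\eta_0^{(i)}-\eta_1^{(i)}\big)f_i .$$
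Put $\eta_y^\circ=\max_i\eta_y^{(i)}<1/2$, and
$$f^\circ=\frac{f-\eta_0^\circ}{1-\eta_0^\circ-\eta_1^\circ}\in(0,1).$$
Let $Q^\circ$ have the same law of $(Z,D)$, with a label $Y^\circ$ whose conditional mean is $f^\circ$.

Each $f_i$ is the image of $f^\circ$ under a strictly increasing affine map of $[0,1]$ into itself. So the label $Y_i$ of $Q_i'$ can be generated from $Y^\circ$ by a binary channel that does not depend on $(Z,D)$. Put
$$\alpha_{yd}^{(i)}=\Pr(Y^\circ\ne y\mid Y_i=y,D=d).$$
The map is increasing, so $\alpha^{(i)}_{0d}+\alpha^{(i)}_{1d}<1$. For events $E$ determined by $Z$,
$$Q_i'(E\mid y,d)=\big(1-\alpha^{(i)}_{yd}\big)Q^\circ(E\mid y,d)+\alpha^{(i)}_{yd}\,Q^\circ(E\mid1-y,d). \tag{15}$$

*Step 3: both channels are mild.* Fix $i$ and $d$, and drop these indices. Let $e_y$ and $e_y'$ be the errors of $Z_i$ on group $(y,d)$ under $Q^\circ$ and $Q_i'$. By (15),
$$e_y'=e_y+\alpha_y(1-e_0-e_1),\qquad1-e_0'-e_1'=(1-\alpha_0-\alpha_1)(1-e_0-e_1).$$
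The left side of the second identity is positive, so $1-e_0-e_1>0$. Thus $e_y\le e_y'\le\nu_i$. Equation (15) also gives $\nu_i\ge e_y'\ge\alpha_y(1-\nu_i)$. We conclude that
$$\mathrm{WGE}_{Q^\circ}(Z_i)\le\nu_i,\qquad\alpha_{yd}^{(i)}\le\tfrac43\nu_i\le\tfrac13 . \tag{16}$$

Next, $Q_i'(y,d)=\Pr(Y_i=y\mid Y^\circ=y)\,Q^\circ(y,d)/(1-\alpha_{yd}^{(i)})$. By (16), the ratio $Q_i'(d\mid y)/Q^\circ(d\mid y)$ therefore lies in $[2/3,3/2]$. Consequently,
$$\pi_1'\le\tfrac94\pi_2' . \tag{17}$$

*Step 4: compare the predictions.* Let $E_y=\{Z_2\ne y,\ Z_1=y\}$. On this event, $Z_2$ is wrong if the label is $y$, and $Z_1$ is wrong if the label is $1-y$. By (15) and (16),
$$Q_1'(E_y\mid y,d)\le\nu_2+\tfrac43\nu_1^2 .$$
Since $\{Z_2\ne y\}\subseteq\{Z_1\ne y\}\cup E_y$, inequality (14) gives
$$\mathrm{WGE}_{Q_1}(Z_2)\le\nu_1+\kappa_1\nu_2+\tfrac43\kappa_1\nu_1^2 .$$

By (13) and (17), $\kappa_1\pi_1/2\le\frac94\kappa_2\pi_2$. One of $\kappa_1,\kappa_2$ equals $1$, so
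$$\kappa_1\nu_2\le\kappa_1\nu_1\sqrt{\pi_1/\pi_2}\le\nu_1\sqrt{\tfrac92\kappa_1\kappa_2}\le\nu_1\sqrt{\tfrac92K_*}.$$
Our assumption on $\nu_1$ gives $\frac43\kappa_1\nu_1^2\le\frac13\sqrt{K_*}\,\nu_1$. The lemma follows because $1+\sqrt{9/2}+1/3<4$. ∎

**Analysis of Algorithm 2.** Put $\tau_n=n^{-1/4}$. The cells of the tables, over all $h,h'\in\mathcal H$, form a family of finite VC dimension. With probability at least $1-1/n$, all their frequencies are therefore accurate to within $o(\tau_n)$, uniformly over instances. We work on this event.

Let $\theta$ be the true noise. Its inverse has norm bounded in terms of $\eta_*$ and $p_*$. The inverse maps the constant table $\tau_n$ to a table whose entries in class $y$ all equal
$$\tau_n\frac{1-2\eta_{1-y}}{1-\eta_0-\eta_1}\in\big[(1-2\eta_*)\tau_n,\ 2\tau_n\big].$$
So, for large $n$, every $Q_\theta^{h,h'}$ is strictly positive. Before normalization, the two groups of each class exceed their true masses by positive amounts whose ratio tends to one. Since $\pi_*<1/2$, it follows that $\hat\pi_\theta\ge\pi_*$. Thus $\theta$ is plausible. Moreover,
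$$\sup_{h\in\mathcal H}|\hat W_\theta(h)-\mathrm{WGE}_P(h)|=O(\tau_n/\beta).$$

Choose $h_1\in\mathcal H$ with $\mathrm{WGE}_P(h_1)\le\mathrm{OPT}_P+1/n$, and put
$$\nu_1=\hat W_\theta(h_1)+\frac1{n\sqrt{\pi_*}}=\mathrm{OPT}_P+o(1).$$
If $\nu_1>1/4$, every output has worst-group error at most $1\le4\sqrt{K_*}\,\nu_1$.

Otherwise $(\theta,h_1)$ is a candidate in step 3. Let $(\theta_2,h_2)$ be the selected pair, and put $\nu_2=\hat W_{\theta_2}(h_2)\le1/4$. The selection rule gives $\nu_2\sqrt{\hat\pi_{\theta_2}}\le\nu_1\sqrt{\hat\pi_\theta}$. Lemma C.1, applied to $Q_\theta^{h_1,h_2}$ and $Q_{\theta_2}^{h_1,h_2}$, yields $\hat W_\theta(h_2)\le4\sqrt{K_*}\,\nu_1$.

In both cases the output has worst-group error at most $4\sqrt{K_*}\,\mathrm{OPT}_P+o(1)$, uniformly over instances. The failure event adds at most $1/n$ to the expectation. ∎
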